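# A two-point stepsize gradient algorithm with an adaptive watchdog that rejects no step on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-point stepsize (Barzilai–Borwein) gradient method needs no line search on strictly convex quadratics, yet the usual nonmonotone line searches interrupt it there. We prove that on every convex quadratic it makes a sufficient decrease by the time the sum of its stepsizes reaches 100 times the largest of them. The constant depends on neither the dimension nor the spectrum. This gives a watchdog algorithm that accepts every first trial step on a convex quadratic with Hessian $A$, provided that the lower stepsize safeguard, which may be zero, is at most $1/\|A\|$. For functions that are bounded below and have a Lipschitz gradient, its gradients tend to zero. Its iteration bounds in the nonconvex and strongly convex cases are those of steepest descent, up to constants and, in the nonconvex case, an additive term proportional to the upper safeguard. We show that no deterministic method that reproduces the two-point iterates on quadratics can avoid this term.

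**Keywords:** unconstrained optimization, two-point stepsize gradient method, nonmonotone line search, watchdog technique, complexity

**AMS subject classification:** 65K05, 90C30, 90C60

## 1. Introduction

For the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

the method of Barzilai and Borwein [2] is the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{s_{k-1}^{\rm T}s_{k-1}}{s_{k-1}^{\rm T}y_{k-1}}. \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Norms are Euclidean unless marked otherwise.

On strictly convex quadratics the method converges [16], and it does so R-linearly [8]. Li and Sun [14] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number, and Yang and Yuan [20] found the sharp asymptotic factor. The constants in these estimates depend on the Hessian, and the Lyapunov function in [21] uses its eigenvectors. They therefore do not tell an algorithm whether a rise in $f$ is harmless. This matters because (1.2) can fail even for a strongly convex $f$ [3].

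Raydan [17] globalized the method with the line search of Grippo, Lampariello and Lucidi [12],

$$f(x_k-\alpha g_k)\leqslant\max_{0\leqslant i\leqslant\min\{k,M-1\}}f(x_{k-i})-\delta\alpha\|g_k\|^2. \tag{1.3}$$

The outcome is sensitive to $M$, and rejecting the steps (1.2) can slow the method considerably [6,10]. Dai and Zhang [9], building on Toint [19], therefore chose the reference value adaptively, with the aim of accepting as many first trial steps as possible. Their convergence proof relies on finite machine precision, and they closed by asking for further work on the proper global strategy for (1.2).

Later strategies use a watchdog with a fixed number of tentative steps [13], an averaged reference value [22], or another count of unsuccessful iterations [6]. Others cap or damp the steps [3,15,23]. It is also known that (1.3) accepts the steps near a nondegenerate minimizer if $M$ is large enough for the problem at hand [8]. To our knowledge, none of these strategies is proved to leave (1.2) alone on all convex quadratics with one choice of its parameters.

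This paper gives a strategy that does. A fixed iteration count cannot serve as the waiting time, since (1.2) can stay above its initial value for a number of iterations proportional to $\kappa$ (section 4). The remedy is to measure the waiting time by the *sum of the stepsizes, in units of the largest one*. In section 2 we show that on convex quadratics this waiting time is bounded by an absolute constant. In section 3 we build an algorithm on this fact and analyse it on general functions, near a nondegenerate minimizer, and with inexact evaluations. Section 4 shows that its iteration bounds have the best possible order among methods that reproduce (1.2) on quadratics.

## 2. An adaptive watchdog rule

A watchdog [5,13] stores a reference point, lets the method run freely, and returns to that point if no progress is seen for too long. Let $x_0$ be the reference point and put $t_j=\alpha_0+\dots+\alpha_{j-1}$. We regard $x_j$ as progress if

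$$f(x_j)\leqslant f(x_0)-\delta\,t_j\|g_j\|^2. \tag{2.1}$$

The gradient is taken at the new point, as in the decrease of a proximal step of length $t_j$. We wait for (2.1) until $t_j\geqslant100\max_{k<j}\alpha_k$.

The next theorem shows that this is long enough on a convex quadratic. It also allows longer delays in the stepsize formula and small errors in the steps.

**Theorem 2.1.** Let $m\geqslant1$ be an integer and $T=28m+72$. There is a constant $c>0$, depending only on $m$, with the following property. Let $q$ be a quadratic with positive semidefinite Hessian $A$, and let

$$x_{k+1}=x_k-\alpha_k(g_k+e_k),\qquad g_k=\nabla q(x_k),\qquad 0\leqslant k<N.$$

Suppose that, for some $h>0$,

(a) $0<\alpha_k\leqslant h$ for all $k$, and $t_N\geqslant Th$;

(b) for each $k\geqslant m$ there is $i\in\{k-m,\dots,k\}$ with $\alpha_k\,g_i^{\rm T}Ag_i\leqslant1.01\,g_i^{\rm T}g_i$;

(c) $\|e_k\|\leqslant c\|g_0\|/(1+h\|A\|)$ for all $k$.

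Then there is $j\in\{1,\dots,N\}$ with $t_j<(T+1)h$ and

$$q(x_0)-q(x_j)\geqslant\max\left\{\frac{t_j\|g_j\|^2}{2T},\ \frac{h\|g_0\|^2}{16(1+h\|A\|)}\right\}. \tag{2.2}$$

Without errors, (1.2) gives $\alpha_k=g_{k-1}^{\rm T}g_{k-1}/g_{k-1}^{\rm T}Ag_{k-1}$ on a quadratic. So (b) holds with $m=1$ and $T=100$. The same is true of every shorter stepsize, including the second formula of [2]. Larger $m$ covers the cyclic method [7] and gradient methods with retards [11].

The first part of the proof is an induction over the spectrum in the manner of [16,8], with bands in place of single eigenvalues as in [1]. It gives only a crude bound on the growth of each band. The new point is that a high band is damped in very little time. The times needed to undo the growth of all the bands then form a convergent series.

*Proof.* We may assume $g_0\neq0$. Replacing $q$, $e_k$, $\alpha_k$ by $hq$, $he_k$, $\alpha_k/h$, we take $h=1$. After discarding final steps we have $T\leqslant t_N<T+1$. We take $c\leqslant1$ and write $O(c)$ for a quantity bounded by $c$ times a constant depending only on $m$.

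Let $\lambda_i$ be the eigenvalues of $A$, and let $\gamma_i$ be the squared components of $g_0$ in an orthonormal eigenbasis. Put

$$E^2=\sum_i\gamma_i\min\Big\{1,\frac{3}{2\lambda_i}\Big\},\qquad\omega=\max_k\|e_k\|,$$

where the minimum is 1 if $\lambda_i=0$. Then

$$E^2\geqslant\frac{\|g_0\|^2}{1+\|A\|},\qquad \omega\leqslant\frac{cE}{\sqrt{1+\|A\|}}. \tag{2.3}$$

For $r\geqslant0$ let $a_r=(3/4)^r$ and $\theta_r=3/(2a_r)$. Let $P_r$ be the spectral projector of $A$ for the interval $[0,\theta_r]$. We shall use the relations

$$g_{k+1}=(I-\alpha_kA)g_k-\alpha_kAe_k,\qquad \theta_r\|(I-P_r)v\|^2\leqslant v^{\rm T}Av. \tag{2.4}$$

*Part 1: growth of the bands.* Let $G_r=\max_{k\leqslant N}\|P_rg_k\|$ and $\nu=(T+1)\omega$. No matrix $I-\alpha_kA$ expands the range of $P_0$, so $G_0\leqslant E+\theta_0\nu$.

Let $r\geqslant1$. Since $a_{r-1}\theta_r=2$, a step with $\alpha_k\leqslant a_{r-1}$ does not expand the range of $P_r$. Any step expands it by a factor of at most

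$$\theta_r-1\leqslant2^{r/2}.$$

This inequality is checked directly for $r\leqslant5$. For larger $r$ it follows by induction from $\theta_{r+1}-1=\frac43(\theta_r-1)+\frac13$.

Fix $k$, and let $l<k$ be the last index with $\alpha_l>a_{r-1}$. If there is none, or if $l<m$, set $i=0$ and note that $\|P_rg_0\|\leqslant2^rE$. Otherwise take the index $i$ given by (b) for $\alpha_l$. Then $g_i^{\rm T}Ag_i\leqslant\frac34\theta_{r-1}\|g_i\|^2$, and (2.4) gives

$$\|g_i\|\leqslant2\|P_{r-1}g_i\|\leqslant2G_{r-1}.$$

In both cases at most $m+1$ of the steps from $x_i$ to $x_k$ are expanding. Hence

$$G_r\leqslant2^{(m+1)r/2}\big(\max\{2G_{r-1},2^rE\}+\theta_r\nu\big).$$

Put $B_r=2^{\,r+(m+1)r(r+1)/4}$. Dividing by $B_r$, we obtain

$$G_r/B_r\leqslant\max\{G_{r-1}/B_{r-1},E\}+2^{-r}\theta_r\nu.$$

As $\sum_r2^{-r}\theta_r$ is finite, it follows that

$$G_r\leqslant(1+O(c))B_rE\quad\text{for all }r. \tag{2.5}$$

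*Part 2: the choice of $j$.* Let $n_0=10$ and $n_r=\log_2B_r+r+3$ for $r\geqslant1$. Define

$$\tau_{-1}=0,\qquad\tau_r=\tau_{r-1}+a_r(n_r+m+1).$$

The sums of $a_r$, $ra_r$ and $r(r+1)a_r$ over $r\geqslant1$ are 3, 12 and 96. Thus

$$\lim_{r\to\infty}\tau_r=43+28(m+1)=T-1.$$

Let $r\geqslant0$ be the smallest integer for which some step $k$ satisfies

$$\alpha_k>a_{r+1}\quad\text{and}\quad t_{k+1}>\tau_r. \tag{2.6}$$

It exists because the last step satisfies (2.6) for all large $r$. By minimality, and trivially for $s=0$,

$$t_{l+1}>\tau_{s-1}\ \Longrightarrow\ \alpha_l\leqslant a_s,\qquad 0\leqslant s\leqslant r. \tag{2.7}$$

Apply (2.7) with $s=r$ to the steps $k,k-1,\dots,k-m$ in turn. This shows that $k>m$ and $t_{k-m}>\tau_{r-1}+a_rn_r$. Let $j\in\{k-m,\dots,k\}$ be the index given by (b) for $\alpha_k$. Then

$$t_j\geqslant\tau_{s-1}+a_sn_s,\qquad0\leqslant s\leqslant r. \tag{2.8}$$

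In particular $t_j\geqslant10$. Also $g_j^{\rm T}Ag_j\leqslant1.01\|g_j\|^2/a_{r+1}\leqslant0.9\,\theta_r\|g_j\|^2$, so (2.4) yields

$$\|g_j\|^2\leqslant10\|P_rg_j\|^2. \tag{2.9}$$

*Part 3: the middle bands at $x_j$.* Let $1\leqslant s\leqslant r$. For $\lambda\in(\theta_{s-1},\theta_s]$ and $0<\alpha\leqslant a_s$ we have

$$|1-\alpha\lambda|\leqslant2^{-\alpha/a_s},$$

because $1-\alpha\lambda\leqslant e^{-\alpha/a_s}$ and $\alpha\lambda-1\leqslant\frac12$. The first step that ends after time $\tau_{s-1}$ starts no later than $\tau_{s-1}$. By (2.7), the bound applies to it and to all later steps. With (2.8) we get

$$\|(P_s-P_{s-1})g_j\|\leqslant2^{-n_s}G_s+\theta_s\omega\sum_l\alpha_l2^{-(t_j-t_{l+1})/a_s}\leqslant2^{-n_s}G_s+3\omega.$$

Here $l<j$ runs over those steps, and the sum telescopes after using $\alpha_l\leqslant2a_s(1-2^{-\alpha_l/a_s})$.

Since $\theta_{s-1}\geqslant s/2$, at most $2\|A\|$ of these bands are nonempty. Moreover $\sum_{s\geqslant1}4^{-n_s}B_s^2=1/192$. By (2.3) and (2.5),

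$$\|(P_r-P_0)g_j\|^2\leqslant\big(\tfrac1{192}+O(c)\big)E^2. \tag{2.10}$$

*Part 4: the decrease.* Write $q=q_{\rm lo}+q_{\rm hi}$, where $q_{\rm lo}$ depends only on $P_0x$, and $q_{\rm hi}$ depends only on $(I-P_0)x$ and has minimum zero. Let $\tilde x_j$ be the point produced by the same stepsizes without errors, and put $u=\|P_0\nabla q(\tilde x_j)\|\leqslant E$. Since $\|P_0(x_j-\tilde x_j)\|\leqslant\nu$,

$$\|P_0g_j\|^2=u^2+O(c)E^2,\qquad q_{\rm lo}(x_j)=q_{\rm lo}(\tilde x_j)+O(c)E^2. \tag{2.11}$$

For $0<\lambda_i\leqslant3/2$, put $p_i=\prod_{l<j}(1-\alpha_l\lambda_i)$. From $|1-v|\leqslant2^{-2v/3}$ on $[0,3/2]$ we get $p_i^2\leqslant e^{-0.9\lambda_it_j}$. Between $x_0$ and $\tilde x_j$, this component of $q$ therefore decreases by

$$\gamma_i\frac{1-p_i^2}{2\lambda_i}\geqslant\max\Big\{0.45\,t_j\,\gamma_ip_i^2,\ \frac{\gamma_i}4\Big\}.$$

The second bound uses $t_j\geqslant10$ and the fact that $(1-e^{-9\lambda})/\lambda$ decreases with $\lambda$. For $\lambda_i=0$ the decrease is $t_j\gamma_i$, and both bounds hold with $p_i=1$. Since $q_{\rm hi}(x_0)=\sum_{\lambda_i>3/2}\gamma_i/(2\lambda_i)$, we conclude that

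$$D:=q(x_0)-q_{\rm lo}(\tilde x_j)\geqslant\max\{0.45\,t_ju^2,\ E^2/4\}. \tag{2.12}$$

Now (2.9)–(2.12) and $t_j\geqslant10$ give

$$q_{\rm hi}(x_j)\leqslant\tfrac13\|(I-P_0)g_j\|^2\leqslant3\|P_0g_j\|^2+\tfrac{10}3\|(P_r-P_0)g_j\|^2\leqslant\big(\tfrac23+\tfrac5{72}+O(c)\big)D$$

and

$$t_j\|g_j\|^2\leqslant10\Big(\frac1{0.45}+\frac{T+1}{48}+O(c)\Big)D.$$

We have $\frac23+\frac5{72}<\frac34$ and $T\geqslant100$. For small enough $c$ it follows that

$$q(x_0)-q(x_j)\geqslant D/4,\qquad t_j\|g_j\|^2\leqslant TD/2.$$

Together with (2.12) and (2.3), these inequalities prove (2.2). □

As a by-product we obtain a rate whose constants depend only on the delay.

**Corollary 2.2.** Let the spectrum of $A$ lie in $[\mu,L]$ with $\mu>0$, and put $\kappa=L/\mu$. Suppose that $e_k=0$, that $\alpha_k\in[1/L,1/\mu]$ for all $k$, and that (b) holds. Then every iterate other than the minimizer is improved upon within $(T+1)\kappa$ steps, and

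$$\min_{j\leqslant k}q(x_j)-\min q\leqslant2e^{-k/(2T\kappa)}\big(q(x_0)-\min q\big).$$

*Proof.* Apply theorem 2.1 from any iterate with $h=1/\mu$. It gives a point $d$ steps later, reached in time $t$, with $d/L\leqslant t<(T+1)/\mu$. Since $\|\nabla q\|^2\geqslant2\mu(q-\min q)$, the error $q-\min q$ is divided by at least $1+\mu t/T\geqslant e^{d/(2T\kappa)}$. Repeat the argument from that point. The last unfinished block costs a factor of at most $e^{(T+1)/(2T)}<2$. □

## 3. The algorithm and its global convergence

Let $0\leqslant\alpha_{\min}<\alpha_{\max}<\infty$. As in [9], after a step $s$ with gradient change $y$, the next first trial stepsize is

$$\beta=\begin{cases}\max\{\alpha_{\min},\min\{s^{\rm T}s/s^{\rm T}y,\ \alpha_{\max}\}\},&s^{\rm T}y>0,\\ \alpha_{\max},&s^{\rm T}y\leqslant0.\end{cases} \tag{3.1}$$

We write $g=\nabla f$ and fix $\delta=1/400$.

**Algorithm 3.1** (Two-point stepsize method with an adaptive watchdog).

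Step 0 (Initialize). Choose $x_0$, $\epsilon\geqslant0$ and a positive $\beta_0\in[\alpha_{\min},\alpha_{\max}]$. Set $x:=x_0$ and $\beta:=\beta_0$.

Step 1 (Store the reference point). If $\|g(x)\|\leqslant\epsilon$, stop. Set $z:=x$ and $t:=h:=l:=0$.

Step 2 (Take a free step). Set $x:=x-\beta g(x)$, $t:=t+\beta$, $h:=\max\{h,\beta\}$ and $l:=l+1$. Update $\beta$ by (3.1).

Step 3 (Test for progress).
(i) If $f(x)\leqslant f(z)-\delta t\|g(x)\|^2$, go to Step 1.
(ii) If $t<100h$, go to Step 2.

Step 4 (Intervene). Set $x:=z$, carry out (i) and (ii) $l$ times, and go to Step 1.
(i) Find the first $\alpha\in\{\beta,\beta/2,\beta/4,\dots\}$ with $f(x-\alpha g(x))\leqslant f(x)-\delta\alpha\|g(x)\|^2$.
(ii) Set $x:=x-\alpha g(x)$ and update $\beta$ by (3.1). If $\|g(x)\|\leqslant\epsilon$, stop.

Beyond the storage of (1.2), the algorithm keeps $z$, $g(z)$ and a few scalars. A free step costs one function value and one gradient. We call the work between two visits to Step 1 a *cycle*. All step counts below include the free steps that Step 4 discards.

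**Theorem 3.2.** Let $f$ be a convex quadratic whose Hessian satisfies $\alpha_{\min}\|A\|\leqslant1$. Then, for any $x_0$ and $\beta_0$, algorithm 3.1 never enters Step 4.

*Proof.* The stepsizes (3.1) satisfy condition (b) of theorem 2.1 with $m=1$. Suppose that a cycle reaches $t\geqslant100h$. By the theorem with $e_k=0$, one of its iterates passes the test in Step 3(i). □

For general functions we use either of the following assumptions. The second is that of [9].

(A1) $f$ is bounded below and $g$ is Lipschitz continuous. The Lipschitz constant $L$ is taken large enough that $L\geqslant1/\beta_0$.

(A2) $f$ is twice continuously differentiable, the set $\{x:f(x)\leqslant f(x_0)\}$ is bounded, and $\alpha_{\min}>0$.

Put $\Delta=f(x_0)-\inf f$.

**Theorem 3.3.** Algorithm 3.1 has the following properties in exact arithmetic.

(i) Assume (A1) or (A2), and let $\epsilon=0$. Either the algorithm stops at a stationary point, or the gradients tend to zero along the whole sequence of iterates.

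(ii) Assume (A1), and let $\epsilon>0$. The algorithm stops, at a point with $f(x)\leqslant f(x_0)$, after a number of steps not exceeding

$$1600\,\frac{L\Delta}{\epsilon^2}+202\,L\alpha_{\max}. \tag{3.2}$$

(iii) Assume (A1), let $f$ be $\mu$-strongly convex with $\mu\leqslant1/\beta_0$, and put $\kappa=L/\mu$. After $k$ steps the reference point satisfies

$$f(z)-\min f\leqslant2e^{-k/(800\kappa)}\Delta. \tag{3.3}$$

*Proof.* All first trial stepsizes lie in an interval $[a,b]$ with $a>0$. We can take $[1/L,\alpha_{\max}]$ under (A1), $[\alpha_{\min},\alpha_{\max}]$ under (A2), and $[1/L,1/\mu]$ in (iii). In every cycle $t<101h$, so

$$la\leqslant t<101\,b. \tag{3.4}$$

A cycle has at most $2l$ steps.

The reference points and the iterates of Step 4 have nonincreasing function values. Under (A2), let $L$ be a Lipschitz constant of $g$ on a ball that contains the unit neighbourhood of the level set and all trial points issued from the level set. Under either assumption, the test in Step 4 holds for $\alpha\leqslant1/L$. The accepted stepsizes are therefore at least $a'=\min\{a,1/(2L)\}$.

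(i) A cycle that ends in Step 3 lowers $f$ by at least $\delta a\|g\|^2$, with $g$ evaluated at its end point. A step in Step 4 lowers $f$ by at least $\delta a'\|g\|^2$, with $g$ evaluated at its starting point, and it multiplies $\|g\|$ by at most $1+Lb$. As $f$ is bounded below, $g$ tends to zero at the reference points and at the iterates of Step 4.

By (3.4), each cycle has a bounded number of free steps. Each of them also multiplies $\|g\|$ by at most $1+Lb$. Under (A2) this holds, by induction, once $\|g(z)\|$ is so small that the free steps stay within unit distance of $z$. This proves (i).

(ii) Here $a'=1/(2L)$, and every cycle but the last lowers $f$ by at least $\delta l\epsilon^2/(2L)$. These cycles have at most $4L\Delta/(\delta\epsilon^2)$ steps in total. By (3.4), the last cycle has at most $202L\alpha_{\max}$ steps.

(iii) We use $\|g\|^2\geqslant2\mu(f-\min f)$. By (3.4), $2\delta\mu t<1$. Thus a cycle that ends in Step 3 divides $f(z)-\min f$ by at least

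$$1+2\delta\mu t\geqslant e^{\delta\mu t}\geqslant e^{\delta l/\kappa}.$$

A cycle that completes Step 4 multiplies it by at most $(1-\delta/\kappa)^l\leqslant e^{-\delta l/\kappa}$. After $k$ steps, the completed cycles contain at least $k-202\kappa$ steps. Since $e^{101\delta}<2$, we obtain (3.3). □

Under the assumptions of [9], part (i) gives the full limit $\|g_k\|\to0$, where [9] obtains a lower limit, and it makes no appeal to machine precision. We show next that the watchdog also becomes inactive near a nondegenerate minimizer.

**Theorem 3.4.** Assume (A1) or (A2), let $\epsilon=0$, and suppose that the algorithm does not stop. Let $x^*$ be a cluster point of the iterates near which $f$ is twice continuously differentiable. Suppose that $A=\nabla^2f(x^*)$ is positive definite and $\alpha_{\min}\|A\|\leqslant1$. Then the iterates converge to $x^*$, and Step 4 is entered only finitely often.

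*Proof.* By theorem 3.3(i) and (3.4), all cluster points are stationary and the diameters of the cycles tend to zero. Since $x^*$ is an isolated stationary point, the whole sequence converges to it.

Let $q$ be the second-order Taylor polynomial of $f$ at $x^*$. Consider a cycle with reference point $z\to x^*$, and put $\rho=\|\nabla q(z)\|>0$. By (3.4), its free iterates lie within $O(\rho)$ of $x^*$. At these points

$$g-\nabla q=o(\rho),\qquad f-q=o(\rho^2).$$

Hence condition (c) of theorem 2.1 holds in all late cycles.

Also $g(x)-\nabla q(x)=o(\|\nabla q(x)\|)$ and $y-As=o(\|s\|)$. For a step from $x\neq x^*$, the ratio of $s^{\rm T}y/s^{\rm T}s$ to the Rayleigh quotient of $A$ at $\nabla q(x)$ therefore tends to 1. The safeguards preserve (b), and (b) is trivial for a step from $x^*$. So (b) holds in all late cycles with $m=1$.

If such a cycle entered Step 4, theorem 2.1 would give one of its iterates $x_j$ with

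$$f(z)-f(x_j)-\delta t_j\|g(x_j)\|^2\geqslant\tfrac12\big(q(z)-q(x_j)\big)-o(\rho^2)\geqslant\frac{a\rho^2}{32(1+a\|A\|)}-o(\rho^2)>0.$$

Here $a$ is the lower bound on the first trial stepsizes. That iterate would have passed Step 3(i), a contradiction. □

Theorem 3.2 does not rest on an exact identity that small errors would destroy. To make this precise we use the following error model:

- Every computed function value has error at most $\varepsilon_f$.
- Every computed gradient has error at most $\varepsilon_g$.
- Every new iterate is stored with error at most $\varepsilon_g/L$.
- The remaining operations are exact.

**Theorem 3.5.** Let $f$ be a quadratic whose Hessian has spectrum in $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu$. Let $\beta_0\in[1/L,1/\mu]\subseteq[\alpha_{\min},\alpha_{\max}]$ and $\epsilon=0$. There is an absolute constant $C$ such that the following holds in the above model. If $\eta>0$ and

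$$\eta\geqslant C\big(\kappa\varepsilon_g+\sqrt{L\varepsilon_f}\big),$$

then algorithm 3.1 reaches an iterate with $\|\nabla f\|\leqslant\eta$ within $C\kappa\log(2+L\Delta/\eta^2)$ steps, without having entered Step 4.

*Proof.* Consider the run while all true gradients exceed $\eta$ in norm. Let $A$ be the Hessian and $R(v)=v^{\rm T}Av/v^{\rm T}v$. We show by induction that all stepsizes lie in $[0.99/L,1.01/\mu]$.

A step with such a stepsize has the form $s=-\alpha(g+e)$, where $\|e\|\leqslant3\varepsilon_g\leqslant3\|g\|/(C\kappa)$. Hence $R(s)/R(g)=1+O(1/C)$. The computed $y$ satisfies

$$\Big|\frac{s^{\rm T}y}{s^{\rm T}s}-R(s)\Big|\leqslant\frac{2\varepsilon_g}{\|s\|}=O(\mu/C).$$

For large $C$, the next stepsize $\beta$ therefore has $\beta R(g)\in[0.99,1.01]$. This completes the induction and verifies (b) with $m=1$. Condition (c) also holds for large $C$.

If a cycle reaches $t\geqslant100h$, theorem 2.1 gives an iterate $x_j$ with

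$$d:=f(z)-f(x_j)\geqslant\max\{2\delta t_j\|g_j\|^2,\ \eta^2/(40L)\}.$$

The squared norm of the computed gradient is at most $\frac32\|g_j\|^2$. So the computed test in Step 3(i) holds with margin at least $d/4-2\varepsilon_f\geqslant0$, and Step 4 is not entered.

Conversely, for large $C$, a passed test implies $f(z)-f(x)\geqslant\frac12\delta t\|g(x)\|^2$. As in theorem 3.3(iii), after $k$ steps $f(z)-\min f\leqslant2e^{-c'k/\kappa}\Delta$ with an absolute constant $c'>0$. The step count follows from $\|g\|^2\leqslant2L(f-\min f)$. □

## 4. Worst-case comparisons

Call a deterministic method *transparent* if it has the following properties:

- Its input is $x_0$, $\beta_0$ and the safeguards, and it has access to $f$ only through values and gradients.
- On every strictly convex quadratic whose inverse eigenvalues lie in $[\alpha_{\min},\alpha_{\max}]$, the points it evaluates are exactly the iterates (1.2) with $\alpha_0=\beta_0$, in order.

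Algorithm 3.1 is transparent by theorem 3.2. We now compare it with all such methods.

The order of (3.3) cannot be improved. On a suitable two-dimensional quadratic, (1.2) multiplies the gradient norm by exactly $(\kappa-1)/(\kappa+1)$ at each step [14, proposition 2].

The first term of (3.2) has optimal order too. If the dimension is unrestricted, every first-order method needs at least a constant times $L\Delta/\epsilon^2$ evaluations on some function with $L$-Lipschitz gradient and initial gap at most $\Delta$ [4].

The next theorem deals with the second term.

**Theorem 4.1.** Let $L$ be sufficiently large, and put $N=\lfloor L/1600\rfloor$.

(i) There are a quadratic $q$ on $\mathbb R^4$ with extreme eigenvalues 1 and $L$, and a point $x_0$, such that the iterates (1.2) with $\alpha_0=8/L$ satisfy

$$q(x_k)>q(x_0)>q(x_1),\qquad2\leqslant k\leqslant N.$$

(ii) There is a convex function $F$ on $\mathbb R^4$, with $L$-Lipschitz gradient and $L(F(x_0)-\inf F)\leqslant9$, for which the following holds. Any transparent method with $\beta_0=8/L$, $\alpha_{\min}\leqslant1/L$ and $\alpha_{\max}=1$ has $\|\nabla F\|>1$ at its first $N+1$ points.

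*Proof.* The idea is to let two long steps enlarge a slow component, and then to steer the method close to an orbit on which all steps are short.

Let $K=L/2$. Let $\xi=(\xi_1,\xi_2)$ range over a small closed ball $\Omega$ about the origin, independent of $K$, and put $w=\tanh(\xi_1/2)$. Take $q(x)=\frac12x^{\rm T}Ax$ with

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_4)=\operatorname{diag}\big(1,\ 100,\ (1+w)K,\ 2K\big).$$

Write $\gamma_k^i$ for the square of the $i$th component of $g_k$. Choose $x_0$ so that

$$\gamma_0=\big(1,\ 0.01,\ K^{-1},\ p(w)e^{\xi_2}K^{-4}\big),$$

where the positive continuous function $p$ is fixed below. All estimates are uniform in $\xi$ as $K\to\infty$.

*The first steps.* We have $\alpha_0=4/K$. Direct substitution gives

$$\alpha_1=\frac{1.01}{3+w}+O(K^{-1}),\qquad\alpha_2=\frac{1.01}{2+(1+w)(3+4w)^2}+O(K^{-1}).$$

At $w=0$ the limiting values are

$$\gamma_2^1=0.440\ldots,\qquad\gamma_2^2=10.67\ldots,\qquad\gamma_2^3/K=1.020\ldots,\qquad\gamma_3^2=714.3\ldots \tag{4.1}$$

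We take $\Omega$ so small that $\|\xi\|_\infty\leqslant1/4$ and $\gamma_3^2\geqslant700$. Moreover $\gamma_2^4=O(K^{-2})$, $\gamma_3^4=\Theta(1)$ and $\gamma_3^3=\Theta(K^3)$.

The third component dominates $g_2$ and $g_3$, so $\alpha_3\lambda_3-1=\Theta(K^{-1})$ and $\alpha_4\lambda_3-1=O(K^{-3})$. It follows that

$$\gamma_4^3=\Theta(K),\qquad\gamma_5^3=O(K^{-5}),\qquad\alpha_5\lambda_3-1=O(K^{-1}).$$

Define $u_4=\xi_1$ and, for $k\geqslant5$,

$$u_k=\log\frac{\gamma_k^4}{\gamma_k^1+\gamma_k^2},\qquad U_k=(u_{k-1},u_k)^{\rm T}.$$

The leading terms of $\alpha_0,\dots,\alpha_4$ depend only on $w$ and $K$. We can therefore choose $p(w)$ so that $U_5=\xi+O(K^{-1})$.

*The later steps.* Let $5\leqslant k\leqslant N$, and suppose that $\|U_l\|_\infty\leqslant1/2$ for $5\leqslant l\leqslant k$. Induction on $k$ gives, uniformly in $k$,

$$\alpha_k=\frac{1+e^{-u_{k-1}}}{2K}\big(1+O(K^{-1})\big),\qquad\gamma_k^3\leqslant\gamma_5^3,\qquad\gamma_k^2\geqslant350. \tag{4.2}$$

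Indeed, stepsizes of this form satisfy $\alpha_k\lambda_3\leqslant2$ and $\alpha_k\leqslant2/K$. So the third component does not grow, and $\gamma_k^2\geqslant700(1-200/K)^{2N}\geqslant350$. These two facts give the formula for the next stepsize.

Such a step multiplies $\gamma^4$ by $e^{-2u_{k-1}}(1+O(K^{-1}))$, and it multiplies $\gamma^1$ and $\gamma^2$ by $1+O(K^{-1})$. Thus we have a perturbation of the two-dimensional recurrence of [2],

$$U_{k+1}=BU_k+v_k,\qquad B=\begin{pmatrix}0&1\\-2&1\end{pmatrix},\qquad v_k=O(K^{-1}).$$

Both eigenvalues of $B$ have modulus $\sqrt2$, so $\sum_{k\geqslant1}\|B^{-k}\|<\infty$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put

$$\hat v_k=\chi\Big(\max_{5\leqslant l\leqslant k}\|U_l\|_\infty\Big)v_k,$$

with $\hat v_k=0$ once some $\|U_l\|_\infty$ has reached $1/2$. Each $\hat v_k$ is continuous on $\Omega$ and is $O(K^{-1})$. The continuous map

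$$\xi\longmapsto\xi-U_5-\sum_{k=5}^NB^{4-k}\hat v_k$$

is therefore $O(K^{-1})$, and for large $K$ it sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point $\xi=O(K^{-1})$. For this $\xi$, induction on $j$ gives

$$U_j=-\sum_{k=j}^NB^{\,j-1-k}\hat v_k=O(K^{-1}),\qquad\hat v_j=v_j,\qquad5\leqslant j\leqslant N.$$

Hence (4.2) holds up to $k=N$.

*The function values.* Put

$$\phi_k=q(x_k)-\frac{\|g_k\|^2}{2L}=\frac12\sum_i\gamma_k^i\Big(\frac1{\lambda_i}-\frac1L\Big).$$

All terms of the sum are nonnegative. We have $2q(x_0)=1.0001+O(K^{-2})$. For large $K$, (4.1) gives $2\phi_2>1.05$, and the bound $\gamma_k^2\geqslant350$ gives $2\phi_k>3$ for $3\leqslant k\leqslant N$. Also

$$q(x_1)=q(x_0)-4.04/K+O(K^{-2}).$$

This proves (i). Since $\|g_0\|^2$ and $\|g_1\|^2$ are $1.01+O(K^{-1})$, we also have

$$\|g_k\|>1,\qquad\phi_k\geqslant q(x_0)-9/L,\qquad0\leqslant k\leqslant N. \tag{4.3}$$

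For (ii) we use smooth convex interpolation (compare [18]). Let $z_k=x_k-g_k/L$, and define

$$H(z)=\max\Big\{q(x_0)-\frac9L,\ \max_{k\leqslant N}\big[\phi_k+g_k^{\rm T}(z-z_k)\big]\Big\},\qquad F(x)=\min_z\Big\{H(z)+\frac L2\|x-z\|^2\Big\}.$$

The function $F$ is convex, has an $L$-Lipschitz gradient, and is at least $q(x_0)-9/L$. Since $A\succeq A^2/L$,

$$q(x_i)\geqslant q(x_k)+g_k^{\rm T}(x_i-x_k)+\frac{\|g_i-g_k\|^2}{2L}.$$

This is the same as $\phi_i\geqslant\phi_k+g_k^{\rm T}(z_i-z_k)$. Together with (4.3), it shows that $H(z_i)=\phi_i$ and $g_i\in\partial H(z_i)$. Hence $F(x_i)=q(x_i)$ and $\nabla F(x_i)=g_i$ for $i\leqslant N$.

A transparent method receives the same information from $F$ as from $q$, so its first points are $x_0,\dots,x_N$. The claim follows from (4.3). □

In part (ii), with $\epsilon=1$, the first term of (3.2) is bounded while $N=\lfloor L\alpha_{\max}/1600\rfloor$. So the second term is necessary.

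Part (i) and corollary 2.2 determine the longest possible run of (1.2) without a new best value, which is the count monitored in [9]. On quadratics with condition number $\kappa$ it has exact order $\kappa$.

Part (i) also shows that every line search whose reference value is at most $f(x_0)$ rejects a step on this example. This includes the line searches of [9,12,22]. Likewise, a watchdog that demands a value below $f(x_0)$ every fixed number of iterations must intervene on it when $\kappa$ is large.

## 5. Concluding remarks

We have shown that the two-point stepsize method can be globalized without changing any of its safeguarded steps on convex quadratics with $\alpha_{\min}\|A\|\leqslant1$. No memory parameter has to be fitted to the problem. The reason is that the method makes a sufficient decrease within a bounded multiple of its own longest stepsize, however many iterations this takes.

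The return to the reference point is used for the complexity bounds, but convergence of a subsequence of gradients does not need it. One may instead let Step 4 take Armijo steps from the current point, adding their stepsizes to $t$, until the test in Step 3(i) holds. This is a line search in the usual sense, and theorem 3.2 applies to it unchanged. Under (A1) it gives $\liminf\|g_k\|=0$, since either infinitely many cycles are completed or all late steps are Armijo steps.

We have not tried to optimize the constant 100, and we report no numerical experiments. The proof of theorem 3.3 works for any smaller waiting constant, and a smaller one may be preferable for strongly nonquadratic functions, on which free steps can reach very large values. The least constant for which theorem 3.2 holds remains to be found.
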